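\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fb}{\,\hat{@}\,}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title[Static Feedback and Global Convergence of Bilinear Systems]{Nonlinear Static Feedback Laws That Preserve Global Convergence of SISO Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Additive static output feedback is known to preserve the local convergence of a Chen-Fliess series, but in general not its global convergence. This paper determines the nonlinear laws under which global convergence survives when the plant is an observable single-input, single-output bilinear system with a nonzero input vector field. The law is assumed to be real analytic and not affine, and to be entire if the plant has only one state. Suppose the closed-loop series is globally convergent for a set of initial states of positive measure, or for one initial state at which the plant is accessible. It is shown that the law is then a power, a logarithm or an exponential, up to affine changes of variables, and that the closed-loop system is again bilinear. Conversely, each of these laws preserves the global convergence of an explicit plant with three states, at every gain. Apart from the logarithmic and reciprocal laws, all plants with this property are described by a single formula.
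\end{abstract}

\maketitle

\section{Introduction}

Let $F_c$ be a Chen-Fliess series \cite{Fliess}, and suppose its output is returned to its input through a memoryless function $f_d$. Venkatesh and Gray \cite{VG} computed the generating series $c\fb d$ of the closed loop, the \emph{Wiener-Fliess feedback product}, and proved that it inherits local convergence from $c$ and $d$. They also proved that the cascade $f_d\circ F_c$ inherits global convergence. An example from \cite{TG}, consisting of a bilinear plant under unity feedback, shows that the closed loop need not do so. For dynamic feedback, worst-case radii of convergence were found in \cite{TG}, and the group of locally convergent feedback transformations was studied in \cite{GPS}. The study of whether interconnections of bilinear systems remain bilinear goes back to \cite{Ferfera}.

These results leave open how far the convergence theorem for static feedback can be improved. One might expect a nonlinear law to destroy global convergence whenever the input really affects the output. The aim here is to show that this is false, and to find the exceptions among single-input, single-output (SISO) bilinear plants. For instance, the rational series
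\begin{equation}\label{eq:intro}
c=\sum_{j\geq0}(-1)^jx_0(x_0x_1)^jx_1
\quad\text{satisfies}\quad
c\fb(k\exp)=\sum_{j\geq0}(-1)^jx_0(x_0x_1)^j(x_1+kx_0)
\end{equation}
for every gain $k$. Plants with a rational closed loop are constructed below for all the laws
\begin{equation}\label{eq:list}
a+k(y-y_*)^p,\qquad a+k\log(y-y_*),\qquad a+ke^{\mu y}.
\end{equation}
The main result, Theorem~\ref{th:main}, is the converse. It concerns an observable SISO bilinear plant of any dimension $n$ with a nonzero input vector field, and an analytic law which is not affine and which is entire if $n=1$. Unless the law appears in \eqref{eq:list}, the closed-loop series fails to be globally convergent for almost every initial state. It then also fails at every state where the plant is accessible. Thus $y^3$ and $e^y$ can preserve global convergence in this setting, while $y^3-y$, $ye^y$ and $\sin y$ cannot, however small the gain. The plants are classified as well, except for the logarithm and the power $p=-1$. Affine laws are not classified, and neither is the behavior on the remaining null set of initial states.

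The proof uses Painlev\'e's small parameter method \cite{Ince} to force the plant into the triangular form of \cite{Williamson,GB}. The closed loop then becomes a scalar differential equation whose solutions are all entire, and such an equation is shown to be linear. The polynomial case of this last fact is due to Sobolevskii \cite{Sob04,Sob06}, and the reduction to that case uses a theorem of Steinmetz \cite{Steinmetz}. Proofs of the required cases are included. Linearity of both the open-loop and closed-loop equations then determines the law and the plant.

Section~\ref{sec:prelim} fixes notation and collects some tools from complex analysis. The exceptional plants are constructed in Section~\ref{sec:exceptional}. Section~\ref{sec:ode} treats differential equations with entire solutions. The classification is proved in Section~\ref{sec:main}, which ends with examples concerning its hypotheses. A final section summarizes the results.

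\section{Preliminaries}\label{sec:prelim}

\subsection{Fliess Operators and Global Convergence}
Let $X=\{x_0,x_1\}$. A series $c=\sum_{\eta\in X^*}(c,\eta)\eta$ with real coefficients defines
\[
F_c[u](t)=\sum_{\eta\in X^*}(c,\eta)E_\eta[u](t),\qquad
E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau,
\]
where $E_\emptyset=1$, $u_0=1$ and $u_1=u$. As in \cite{WA,VG}, write $c\in S_\infty$ if for every $M>0$ there is a $K>0$ such that $|(c,\eta)|\leq KM^{|\eta|}|\eta|!$ for all $\eta$. Such a series will be called \emph{globally convergent}. This is the weaker of the two notions in \cite{VG}, the other being Gevrey order less than one. The positive results below produce rational series, so the classification is the same for both notions. Note that
\begin{equation}\label{eq:Ebound}
\sum_{|\eta|=j}|E_\eta[u](t)|\leq \frac{L^j}{j!},\qquad L=|t|\Big(1+\sup_{[0,t]}|u|\Big).
\end{equation}
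For a complex polynomial $u$ this holds for all $t\in\CC$. Hence, $F_c[u]$ is then an entire function whenever $c\in S_\infty$.

\subsection{Bilinear Plants and Static Feedback}
A \emph{bilinear plant} $\Sigma$ is a system
\[
\dot z=g_0(z)+g_1(z)u,\qquad y=h(z),\qquad z\in\R^n,\quad u,y\in\R,
\]
in which $g_0,g_1,h$ are affine. The linear parts of $g_0$ and $h$ are denoted by $A$ and $C$, and
\[
h_i=L_{g_0}^{i-1}h,\qquad b_i=L_{g_1}h_i,\qquad i\geq1.
\]
The generating series $c_z$ at the initial state $z$ has coefficients
\[
(c_z,x_{i_1}\cdots x_{i_j})=L_{g_{i_j}}\cdots L_{g_{i_1}}h(z).
\]
The series obtained in this way are exactly the rational series \cite{Fliess,Isidori}, and they have Gevrey order zero. The plant is \emph{observable} if the constants and the iterated Lie derivatives of $h$ span all affine functions. Every bilinear plant has an observable quotient with the same generating series. The plant is \emph{accessible at} $z$ if the Lie algebra generated by $g_0,g_1$ has rank $n$ at $z$.

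A \emph{law} is a real analytic function $f$ on an open interval $J$. It is \emph{entire} if $J=\R$ and it extends holomorphically to $\CC$. For $h(z)\in J$, let $c_z\fb f$ be the generating series at $z$ of the closed loop $u=v+f(y)$, whose drift is $\tilde g_0=g_0+f(h)g_1$. In the notation of \cite{VG}, this series is $h(z)+(c_z-h(z))\fb d$, where $d$ is the Taylor series of $f$ at $h(z)$. The object of study is the Borel set
\[
\cZ(\Sigma,f)=\{z\in\R^n: h(z)\in J,\ c_z\fb f\in S_\infty\}.
\]

\subsection{Tools from Complex Analysis}
The following classical lemma of Hartogs type allows the property of being entire to pass to special values of a parameter.

\begin{lemma}\label{le:hartogs}
Let $\Lambda\subset\CC^N$ be a domain, and let $w(t,\lambda)$ be holomorphic near $\{0\}\times\Lambda$. Suppose $w(\cdot,\lambda)$ is entire for all $\lambda$ in a nonempty open set, or in a subset of $\R^N$ of positive measure. Then $w$ extends holomorphically to $\CC\times\Lambda$.
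\end{lemma}

\begin{proof}
Write $w=\sum a_j(\lambda)t^j$. The functions $j^{-1}\log|a_j|$ are plurisubharmonic and locally uniformly bounded above. Off a pluripolar set, their upper limit agrees with its upper regularization, which is plurisubharmonic or identically $-\infty$ \cite{BT,Klimek}. The given set is not pluripolar, so the second alternative holds. By Hartogs' lemma, $|a_j|^{1/j}\to0$ locally uniformly.
\end{proof}

For $\phi$ meromorphic on $\CC^N$, let $m(r,\phi)$ be the mean of $\log^+|\phi|$ over the sphere of radius $r$. For entire $\phi$ this is the characteristic $T(r,\phi)$. All estimates involving these quantities are understood for $r\to\infty$ outside a set of finite length. The following facts about an entire function $\phi\not\equiv0$ are used \cite{Hayman,Vitter}.
\begin{enumerate}
\item $m(r,1/\phi)\leq T(r,\phi)+O(1)$, and $T(r,\phi)=O(\log r)$ only if $\phi$ is a polynomial.
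\item (Logarithmic derivative lemma.) For every partial derivative $\psi$ of $\phi$, of any order, $m(r,\psi/\phi)=O(\log^+T(r,\phi)+\log r)$.
\item (Borel's lemma.) If $\phi$ is nonconstant, then $T(r+1/T(r,\phi),\phi)\leq2T(r,\phi)$.
\item (Second main theorem.) Let $N=1$ and $\phi$ be nonconstant. If an entire function $H\not\equiv0$ vanishes wherever $\phi$ takes one of $K$ given values, then $T(r,H)\geq(K-1-o(1))T(r,\phi)$.
\end{enumerate}

\section{Exceptional Laws and Their Plants}\label{sec:exceptional}

This section constructs bilinear plants which remain bilinear under a nonlinear static feedback.

\begin{definition}
A law $f$ is \emph{exceptional of type} $(\alpha,\beta,\gamma)\in\R^3\setminus\{0\}$ if it is not affine and, for some constant $\nu$,
\begin{equation}\label{eq:law}
(\alpha y+\beta)f'(y)=\gamma f(y)+\nu.
\end{equation}
\end{definition}

Differentiation gives $f'/f''=(\alpha y+\beta)/(\gamma-\alpha)$. So the type is unique up to a scalar factor, and on a given interval it determines $f$ up to $f\mapsto a+kf$ with $k\neq0$. The exceptional laws are therefore the nonaffine members of \eqref{eq:list}. Their types are $(1,-y_*,p)$, $(1,-y_*,0)$ and $(0,1,\mu)$, respectively. Here $p$ is real, and $y-y_*$ is replaced by $y_*-y$ when $J$ lies to the left of $y_*$. The entire ones are the exponentials and the integer powers with $p\geq2$.

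\begin{definition}
A bilinear plant is \emph{of type} $(\alpha,\beta,\gamma)$ if there is a vector $\omega\neq0$ such that
\begin{equation}\label{eq:plant}
C\omega=CA\omega=0,\qquad g_1=(\alpha h+\beta)A\omega-(\alpha+\gamma)h_2\,\omega.
\end{equation}
\end{definition}

\begin{theorem}\label{th:construct}
Let the plant $\Sigma$ and the exceptional law $f$ have the same type. Then
\[
\tilde z=\Phi(z):=z+(\alpha h(z)+\beta)f(h(z))\,\omega
\]
transforms the closed loop into the bilinear system
\[
\dot{\tilde z}=g_0(\tilde z)+\nu h_2(\tilde z)\omega+g_1(\tilde z)v,\qquad y=h(\tilde z).
\]
In particular, $c_z\fb f$ is rational whenever $h(z)\in J$. If $\nu=0$, then $c_z\fb f=c_{\Phi(z)}$.
\end{theorem}

\begin{proof}
By \eqref{eq:plant}, the functions $h$, $h_2$ and $g_1$ take the same values at $z$ and $\tilde z$. Also $Cg_1=0$, so that $\dot y=h_2$. Using \eqref{eq:law},
\begin{align*}
\dot{\tilde z}&=g_0(z)+g_1v+f(y)\big[(\alpha y+\beta)A\omega-(\alpha+\gamma)h_2\omega\big]
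+\big[(\alpha+\gamma)f(y)+\nu\big]h_2\omega\\
&=g_0(\tilde z)+g_1v+\nu h_2\omega.\qedhere
\end{align*}
\end{proof}

When $\nu=0$, the only effect of the nonlinear feedback on the input-output map is a change of initial state.

\begin{example}\label{ex:three}
For any type, the plant
\[
\dot z_1=z_2,\qquad \dot z_2=z_3+(\alpha z_1+\beta)u,\qquad \dot z_3=-(\alpha+\gamma)z_2u,\qquad y=z_1
\]
is observable and satisfies \eqref{eq:plant} with $\omega=(0,0,1)^T$. At $z=(0,1,0)$,
\[
\det\big(g_0,g_1,[g_0,g_1]\big)=(\alpha+\gamma)(2\alpha+\gamma).
\]
Hence, the plant is accessible there for the type of every entire exceptional law.

For the type $(0,1,1)$ and the initial state $(0,0,k)$, the generating series $s$ of $z_2$ satisfies $s=x_1+kx_0-x_0x_1s$, and that of $y$ is $x_0s$. The law $ke^y$ has $\nu=0$ and $\Phi(0)=(0,0,k)$. This proves \eqref{eq:intro}.
\end{example}

\section{Differential Equations with Entire Solutions}\label{sec:ode}

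The purpose of this section is to show that certain scalar equations with only entire solutions are linear. Write $\by=(y_0,\ldots,y_{n-1})$, and for a function $w$ write $\bw=(w,\dot w,\ldots,w^{(n-1)})$. The \emph{weight} $\wt$ of a monomial is computed by giving $y_j$ weight $j$ and $t$ weight zero. Let $\Delta$ be an open disc or $\CC$, and let $P$ be holomorphic on $\CC\times\Delta\times\CC^{n-1}$. The equation
\begin{equation}\label{eq:ode}
w^{(n)}=P(t,\bw)
\end{equation}
is called \emph{complete} if every solution germ at $t=0$ extends to an entire function. The same is then true at every initial time. Indeed, it is true for an open set of initial times and values, and Lemma~\ref{le:hartogs} applies. That lemma also shows that if $P$ depends holomorphically on a parameter $\epsilon\in\CC$, and \eqref{eq:ode} is complete for $\epsilon\neq0$, then it is complete for $\epsilon=0$.

The first lemma is a form of Sobolevskii's theorem \cite{Sob04,Sob06}, see also \cite[Section~2]{Sob14}. Step~3 of the proof below uses the Wronskian argument familiar from Frei's theorem \cite{Laine}.

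\begin{lemma}\label{le:poly}
Let $P$ be a polynomial in $\by$ whose coefficients are entire functions of $t$. If \eqref{eq:ode} is complete, then $P$ is affine in $\by$.
\end{lemma}

\begin{proof}
Suppose not, and take a counterexample of least degree $p\geq2$.

\emph{Step 1: Reduction to a homogeneous autonomous equation.}
Choose $t_0$ at which no nonzero coefficient of $P$ vanishes. Let $\sigma$ be the minimum of $(n-\wt\by^I)/(|I|-1)$ over the monomials $\by^I$ of $P$ with $|I|\geq2$. Since $\wt\by^I\leq(n-1)|I|$, one has $\sigma>-n$. Take a positive integer $q$ for which $q\sigma$ is an integer. The substitution $t=t_0+\epsilon^q\tau$, $w=\epsilon^{-q\sigma}Y$ multiplies the coefficient of $\by^I$ by $\epsilon$ to the power
\[
q\big(n-\wt\by^I-\sigma(|I|-1)\big).
\]
This exponent is nonnegative, and it is positive when $|I|\leq1$. Setting $\epsilon=0$ gives a complete nonlinear autonomous equation, whose degree is $p$ by minimality. Replace \eqref{eq:ode} by this equation. All monomials of degree $p$ now have the same weight. Hence, for some index $k$ and some $I_0$ with $|I_0|=p-1$,
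\begin{equation}\label{eq:sublead}
\partial^{I_0}P=\kappa y_k+\kappa',\qquad \kappa,\kappa'\in\CC,\quad\kappa\neq0.
\end{equation}
Put $P_j=\partial P/\partial y_j$, and let $D$ denote differentiation along \eqref{eq:ode}, acting on $\CC[\by]$.

\emph{Step 2: $y_k$ is algebraic over the field generated by the $D^iP_j$.}
This is clear if $p=2$. Let $p\geq3$ and suppose the claim is false. At a generic point $\ba$, there is then a tangent vector annihilated by all the $d(D^iP_j)$ but not by $dy_k$. One can also assume that the Hessian $P''$ has its maximal rank $\rho$ at $\ba$. Let $w$ be the solution with $\bw(0)=\ba$. Let $\xi$ be the solution of the variational equation $\xi^{(n)}=\sum_jP_j(\bw)\xi^{(j)}$ whose initial value is this tangent vector. Then $\xi^{(k)}(0)\neq0$. Moreover, $P''(\bw)\boldsymbol\xi=0$, because all derivatives of this function vanish at $t=0$.

Near $\ba$, the fibers of $\nabla P$ are open pieces of affine subspaces (cf.\ \cite{HN}). To see this, write $\nabla P=G\circ\pi$, where $\pi$ is a submersion to $\CC^\rho$ and $G$ is an immersion. The identity $d(\by\cdot\nabla P-P)=\by\cdot d\nabla P$ shows that $\by\cdot\nabla P-P=G_0\circ\pi$ locally, and that $\by\cdot\partial_iG=\partial_iG_0$ for $i=1,\ldots,\rho$. These are $\rho$ independent affine equations on each fiber, and each fiber has codimension $\rho$.

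It follows that $\nabla P(\bw+s\boldsymbol\xi)=\nabla P(\bw)$ for small $s,t$, and hence for all $s,t$. Therefore, $w+s\xi$ solves \eqref{eq:ode} for every $s$. The difference $Y$ between an arbitrary solution and $w+s\xi$ satisfies the complete equation
\[
Y^{(n)}=\sum_jP_j(\bw)Y^{(j)}+\sum_{2\leq|I|\leq p}a_I(t,s)\mathbf Y^I,
\qquad a_I=\frac{\partial^IP(\bw+s\boldsymbol\xi)}{I!}.
\]
The $a_I$ with $|I|=p$ are constant, while $a_{I_0}$ has degree one in $s$ by \eqref{eq:sublead}. Thus $\theta=\max_I\deg_s(a_I)/(|I|-1)$ is positive. Substitute $s=\epsilon^{-q}$ and $Y=\epsilon^{q\theta}Z$, where now $q$ and $q\theta$ are positive integers. The new coefficients are polynomials in $\epsilon$. At $\epsilon=0$ the terms of degree $p$ disappear, but some nonlinear term remains. This contradicts the minimality of $p$.

\emph{Step 3: Growth of the general solution.}
By Lemma~\ref{le:hartogs}, the solution $w(t,\ba)$ with $\bw(0)=\ba=(a_0,\ldots,a_{n-1})$ is entire on $\CC^{n+1}$. Let $W_l$ be the Wronskian with respect to $t$ of $\partial w/\partial a_0,\ldots,\partial w/\partial a_{l-1}$, and let $W_0=1$. Each $W_l$ equals one at $t=0$. The variational operator has the standard factorization
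\[
\partial_t^n-\sum_jP_j(\bw)\partial_t^j=(\partial_t-\lambda_n)\cdots(\partial_t-\lambda_1),
\qquad \lambda_l=\frac{\dot W_l}{W_l}-\frac{\dot W_{l-1}}{W_{l-1}}.
\]
Consequently, each entire function $(D^iP_j)(\bw)$ is a polynomial without constant term in the quotients $\dot W_l/W_l,\ddot W_l/W_l,\ldots$. By the logarithmic derivative lemma, its characteristic is $O(\log^+T(r,w)+\log r)$.

Step~2 gives a relation $\sum_{i\leq N}\phi_i\,(w^{(k)})^i=0$, where the $\phi_i$ are polynomials in these functions and $\phi_N\not\equiv0$. Since $|w^{(k)}|\leq1+\sum_{i<N}|\phi_i/\phi_N|$,
\begin{equation}\label{eq:Tk}
T_k(r):=T(r,w^{(k)})=O(\log^+T(r,w)+\log r).
\end{equation}
Apply the Poisson estimate to $\log^+|w^{(k)}|$ on the ball of radius $r+1/T_k(r)$. By Borel's lemma, $\log^+|w^{(k)}|=O((rT_k(r))^{2n+2})$ on the ball of radius $r$. Integrating $k$ times in $t$ gives the same bound for $\log^+|w|$. Hence, \eqref{eq:Tk} becomes $T_k(r)=O(\log T_k(r)+\log r)$.

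It follows that $w^{(k)}$ is a polynomial, and then so are $w$ and the $W_l$. For fixed $\ba$, each $P_j(\bw)$ is now a polynomial in $t$ which tends to zero as $t\to\infty$. Thus every $P_j$ vanishes identically, which contradicts $p\geq2$.
\end{proof}

The next lemma is a special case of Steinmetz's theorem \cite{Steinmetz,GO}, proved by the usual method of auxiliary polynomials.

\begin{lemma}\label{le:steinmetz}
Let $w$ be a nonconstant entire function on $\CC$, and let $q_0,\ldots,q_m$ be polynomial expressions in $t,w,\dot w,\ldots$. Let $G_0,\ldots,G_m$ be entire and linearly independent over the rational functions. If $\sum_iG_i(w)q_i\equiv0$, then every $q_i$ vanishes as a function of $t$.
\end{lemma}

\begin{proof}
The proof is by induction on $m$, the case $m=0$ being clear. Given $N$, choose $K=N+\lfloor N/m\rfloor$ points at which $G_0\neq0$. Since $mK<(m+1)(N+1)$, there are polynomials $R_0,\ldots,R_m$ of degree at most $N$, not all zero, such that every $R_iG_0-R_0G_i$ vanishes at these points. Put $H=\sum_iR_i(w)q_i$. The identity
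\[
G_0(w)H=\sum_i(R_iG_0-R_0G_i)(w)q_i
\]
shows that $H$ vanishes wherever $w$ takes one of the $K$ values. On the other hand, $T(r,H)\leq(N+N_0)T(r,w)$ with $N_0$ independent of $N$. For large $N$, the second main theorem forces $H\equiv0$.

Choose $j$ with $R_j\neq0$. Then $\sum_{i\neq j}(R_jG_i-R_iG_j)(w)q_i\equiv0$, and the $m$ functions $R_jG_i-R_iG_j$ are again independent. By induction, $q_i\equiv0$ for $i\neq j$, and hence $q_j\equiv0$.
\end{proof}

The following theorem allows coefficients which are given only on a disc. This is what is needed for laws that are merely locally convergent.

\begin{theorem}\label{th:linear}
Let $P=\sum_{i=1}^NF_i(y_0)\,m_i(t,y_1,\ldots,y_{n-1})$, where the $m_i$ are distinct monomials and the $F_i$ are holomorphic on $\Delta$. Assume one of the following:
\begin{enumerate}
\item $\Delta=\CC$.
\item $n\geq2$ and $\wt m_i<n$ for every $i$.
\end{enumerate}
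If \eqref{eq:ode} is complete, then $P$ is affine in $\by$.
\end{theorem}

\begin{proof}
Assume (1) and $P\not\equiv0$. From $1,F_1,\ldots,F_N$ select a basis $G_0=1,G_1,\ldots,G_m$ of their span over the rational functions. Clearing denominators gives
\[
R(y_0)P=\sum_{i=0}^mG_i(y_0)Q_i(t,\by)
\]
with polynomials $R\neq0$ and $Q_i$. For a nonconstant solution $w$, apply Lemma~\ref{le:steinmetz} with $q_0=Q_0(t,\bw)-R(w)w^{(n)}$ and $q_i=Q_i(t,\bw)$ for $i\geq1$. Nonconstant solutions pass through a dense set of points $(t,\by)$, so $Q_i=0$ for $i\geq1$. Thus $P$ is both rational and entire, hence a polynomial, and Lemma~\ref{le:poly} applies.

Assume (2). It suffices to show that the $F_i$ extend to entire functions, since the extended equation is then complete by Lemma~\ref{le:hartogs}. Let $a_0$ be the center of $\Delta$. The function $Y(\tau)=w(t_0+\epsilon\tau)$ satisfies
\begin{equation}\label{eq:scaled}
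Y^{(n)}=\sum_i\epsilon^{\,n-\wt m_i}F_i(Y)\,m_i(t_0+\epsilon\tau,Y',\ldots,Y^{(n-1)}).
\end{equation}
Take the initial values $Y^{(j)}(0)=a_j$, and put $\lambda=(t_0,a_1,\ldots,a_{n-1})$. By Lemma~\ref{le:hartogs}, $Y$ is entire in $(\tau,\epsilon,\lambda)$. At $\epsilon=0$ and $\lambda^0=(0,1,0,\ldots,0)$ it equals $a_0+\tau$.

Let $\Delta'$ be any disc centered at $a_0$. For $(\epsilon,\lambda)$ near $(0,\lambda^0)$, the function $Y$ has a holomorphic inverse $\tau(x)$ on a neighborhood of $\overline{\Delta'}$ with $\tau(a_0)=0$. Define
\[
\Psi_x(\lambda)=\big(t_0+\epsilon\tau,\,Y'(\tau),\ldots,Y^{(n-1)}(\tau)\big)\big|_{\tau=\tau(x)}.
\]
At $(0,\lambda^0)$ one has $Y''=0$, so the Jacobian matrix of $\Psi_x$ is triangular with unit diagonal. Fix a small $\epsilon\neq0$ such that $\Psi_x$ is locally invertible at $\lambda^0$ for every $x\in\Delta'$. For $x$ near $a_0$, equation \eqref{eq:scaled} reads
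\[
\sum_i\epsilon^{\,n-\wt m_i}F_i(x)\,m_i(\Psi_x(\lambda))=Y^{(n)}(\tau(x)).
\]
Everything here other than the $F_i$ is holomorphic for $x\in\Delta'$. Given $x^*\in\Delta'$, the functions $m_i\circ\Psi_{x^*}$ are linearly independent. So there are $\lambda^1,\ldots,\lambda^N$ near $\lambda^0$ with $\det[m_i(\Psi_{x^*}(\lambda^j))]\neq0$. Cramer's rule now continues each $F_i$ meromorphically to $\Delta'$ with no pole at $x^*$. As $x^*$ and $\Delta'$ are arbitrary, the $F_i$ are entire.
\end{proof}

\section{Global Convergence of the Feedback Product for Bilinear Plants}\label{sec:main}

This section proves the converse of Theorem~\ref{th:construct}. Suppose that $\cZ(\Sigma,f)$ has positive measure. Then there is a disc $\Delta$, centered on $J$, on which $f$ is holomorphic and such that $\cZ(\Sigma,f)\cap h^{-1}(\Delta)$ has positive measure. Take $\Delta=\CC$ when $f$ is entire. Inequality \eqref{eq:Ebound} and Lemma~\ref{le:hartogs} give the following property.
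\begin{itemize}
\item[(E)] For every complex polynomial input $v$ and every $z\in\CC^n$ with $h(z)\in\Delta$, the closed-loop output is an entire function of $t$.
\end{itemize}

The first lemma derives from (E) the triangular structure of plants which are observable for every input \cite{Williamson,GB}.

\begin{lemma}\label{le:triangular}
Suppose $\Sigma$ is observable, $f$ is not affine, and \emph{(E)} holds. Then
\[
b_i\in V_i:=\operatorname{span}\{1,h_1,\ldots,h_i\},\qquad i\geq1,
\]
and $h_1,\ldots,h_n$ are affine coordinates on $\R^n$.
\end{lemma}

\begin{proof}
Suppose $r$ is the least index with $b_r\notin V_r$. The functions $1,h_1,\ldots,h_r$ are linearly independent. Otherwise $h_r\in V_{r-1}$, and then $b_r\in\operatorname{span}\{b_1,\ldots,b_{r-1}\}\subset V_{r-1}$. Hence, there are vectors $e_0,\ldots,e_r$ and a point $z_*$ such that, for $1\leq i,j\leq r$,
\[
dh_i(e_0)=0,\qquad db_r(e_0)=1,\qquad dh_i(e_j)=\delta_{ij},\qquad h_i(z_*)=0.
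\]
Apply a constant input $v\in\CC$ to the closed loop, starting from
\[
z(0)=z_*+\epsilon^{-r}e_0+\sum_{i=1}^r\epsilon^{1-i}a_ie_i,\qquad a_1\in\Delta.
\]
Put $t=\epsilon\tau$, $\zeta_i=\epsilon^{i-1}h_i(z)$ and $Z=\epsilon^rz$. Since $\dot h_i=h_{i+1}+b_iu$ and $b_i\in V_i$ for $i<r$,
\begin{align*}
\zeta_i'&=\zeta_{i+1}+O(\epsilon),\qquad i<r,\\
\zeta_r'&=dh_{r+1}(Z)+db_r(Z)\big(v+f(\zeta_1)\big)+O(\epsilon),\\
Z'&=O(\epsilon).
\end{align*}
Each error term is $\epsilon$ times a polynomial in $\epsilon$, $\zeta$, $Z$ and $f(\zeta_1)$. The initial values $\zeta_i(0)=a_i$ and $Z(0)=e_0+O(\epsilon)$ are also polynomial in $\epsilon$. By (E) and Lemma~\ref{le:hartogs}, $w=\zeta_1$ is still entire at $\epsilon=0$, where it satisfies
\[
w^{(r)}=dh_{r+1}(e_0)+v+f(w).
\]
As $v$ and the $a_i$ are arbitrary, the equation $w^{(r+1)}=f'(w)w'$ is complete. By Theorem~\ref{th:linear}(2), $f'$ is constant, a contradiction.

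Finally, the first $V_i$ which contains $h_{i+1}$ is invariant under both $L_{g_0}$ and $L_{g_1}$. By observability it contains all affine functions, so $i=n$.
\end{proof}

From here on, $D$ denotes the total time derivative acting on expressions in $y$, $u$ and their derivatives. Such an expression is \emph{affine in} $y$ if it is affine in $(y,\dot y,\ddot y,\ldots)$ jointly. The second lemma identifies the exceptional laws algebraically.

\begin{lemma}\label{le:algebra}
Let $\cB(y,u)\neq0$ be a real differential polynomial with constant coefficients which is affine in $y$ and linear in $u$. Suppose $f$ is not affine and $\cB(y,f(y))$ is affine in $y$. Then $f$ is exceptional. If its type satisfies $\alpha+\gamma\neq0$, then $\cB=M(D)\Theta$ for a polynomial $M$, where
\[
\Theta(y,u)=(\alpha y+\beta)\dot u-\gamma\dot yu=D\big((\alpha y+\beta)u\big)-(\alpha+\gamma)\dot yu.
\]
\end{lemma}

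\begin{proof}
After a translation of $y$, assume $0\in J$, and put $f_q=f^{(q)}(0)$. Write $\cB=\psi(D)u+\cB_1(y,u)$ with $\cB_1$ bilinear. Define the polynomial $\phi$ by
\[
\cB_1(e^{\lambda t},e^{(s-\lambda)t})=\phi(\lambda,s)e^{st}.
\]
Substitute $y=\sum_{i=1}^q\epsilon_ie^{\lambda_it}$ into $\cB(y,f(y))$. For $q\geq2$, the coefficient of $\epsilon_1\cdots\epsilon_q$ must vanish, that is,
\begin{equation}\label{eq:symbol}
f_q\psi(s)+f_{q-1}\sum_{i=1}^q\phi(\lambda_i,s)=0,\qquad s=\lambda_1+\cdots+\lambda_q.
\end{equation}
Since $f$ is not affine, $f_{q-1}\neq0$ for some $q\geq3$. For this $q$, applying $(\partial_{\lambda_1}-\partial_{\lambda_2})(\partial_{\lambda_1}-\partial_{\lambda_3})$ to \eqref{eq:symbol} gives $\partial_\lambda^2\phi=0$. Hence, $\phi=\phi_0(s)+\lambda\phi_1(s)$ and
\[
\cB=\psi(D)u+\phi_0(D)(yu)+\phi_1(D)(\dot yu).
\]
Equation \eqref{eq:symbol} now reads $\psi f_q+(q\phi_0+s\phi_1)f_{q-1}=0$ for all $q\geq2$. Equivalently, for each real $s$, the function
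\[
(\phi_0y+\psi)f'(y)+(\phi_0+s\phi_1)f(y)
\]
is constant in $y$. Since $\cB\neq0$, the law is exceptional. By uniqueness of the type, $(\phi_0,\psi,s\phi_1)$ is a multiple of $(\alpha,\beta,-\alpha-\gamma)$ for every $s$. If $\alpha+\gamma\neq0$, put $M=-\phi_1/(\alpha+\gamma)$. Then $\phi_0=\alpha sM$ and $\psi=\beta sM$, so that $\cB=M(D)\Theta$.
\end{proof}

The main result can now be stated. The condition in part (3) excludes only the logarithm and the power $p=-1$. In particular, it holds for every entire exceptional law.

\begin{theorem}\label{th:main}
Let $\Sigma$ be an observable SISO bilinear plant of dimension $n$ with $g_1\not\equiv0$, and let $f$ be a law which is not affine. Assume that $n\geq2$ or that $f$ is entire. If $\cZ(\Sigma,f)$ has positive Lebesgue measure, then the following hold:
\begin{enumerate}
\item The series $c_z\fb f$ is rational for every $z$ with $h(z)\in J$.
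\item The law $f$ is exceptional.
\item If its type satisfies $\gamma(\alpha+\gamma)\neq0$, then $\Sigma$ is of the same type and $n\geq3$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:triangular}, $b_i$ is an affine function of $h_1,\ldots,h_i$, and $h_{n+1}$ is an affine function of $h_1,\ldots,h_n$. Define differential polynomials in $(y,u)$ by
\[
H_1=y,\qquad H_{i+1}=DH_i-u\,b_i(H_1,\ldots,H_i),\qquad \cE=H_{n+1}-h_{n+1}(H_1,\ldots,H_n).
\]
Along every trajectory with a smooth input, $H_i=h_i(z)$ and $\cE=0$. By induction, $H_i$ is affine in $y$, and every term of $H_i-y^{(i-1)}$ contains at most $i-2$ differentiations in total. Hence, $\cE$ is affine in $y$, and every term of $\cE-y^{(n)}$ contains at most $n-1$ differentiations. If $r\leq n$ is the least index with $b_r\neq0$, then $u^{(n-r)}$ occurs in $\cE$ with coefficient $-b_r$. So $\cE$ depends on $u$.

Fix a polynomial $v$. The closed-loop output satisfies $\cE(y,v+f(y))=0$, and this equation has the form required in Theorem~\ref{th:linear}. The triangular relations $h_i(z)=H_i$ show that each initial value in $\Delta\times\CC^{n-1}$ comes from an initial state. The equation is therefore complete by (E). Since the derivatives of $v$ at zero are arbitrary, Theorem~\ref{th:linear} and analytic continuation along $J$ show that
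\begin{equation}\label{eq:affine}
\cE(y,v+f(y))\ \text{is affine in $y$, identically in $v,\dot v,\ldots$.}
\end{equation}

(1) Each $\tilde h_i=L_{\tilde g_0}^{i-1}h$ differs from $h_i$ by a function of $h_1,\ldots,h_{i-1}$. So $\tilde h=(\tilde h_1,\ldots,\tilde h_n)$ is a diffeomorphism from $h^{-1}(J)$ onto $J\times\R^{n-1}$. Let $v$ be smooth and vanish near $t=0$. By \eqref{eq:affine}, the closed-loop output solves an affine equation with initial value $\tilde h(z)$, so it depends affinely on $\tilde h(z)$. Such inputs are dense in $L_1$. By uniqueness of generating series \cite{Fliess}, every coefficient of $c_z\fb f$ is an affine function of $\tilde h(z)$. These coefficients include $L_{\tilde g_0}\tilde h_i(z)$ and $L_{g_1}\tilde h_i(z)$. Thus the closed loop is bilinear in the coordinates $\tilde h$.

(2) Write $\cE=\cE_0+\cdots+\cE_m$, where $\cE_j$ is homogeneous of degree $j$ in $(u,\dot u,\ldots)$, $\cE_m\neq0$ and $m\geq1$. For fixed real numbers $v,\dot v,\ldots$, put
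\[
\cB_v(y,u)=\sum_j\frac{\partial\cE_m}{\partial u^{(j)}}(y,v)\,u^{(j)}.
\]
The part of \eqref{eq:affine} of degree $m-1$ in $v$ is $\cB_v(y,f(y))+\cE_{m-1}(y,v)$. Hence, $\cB_v(y,f(y))$ is affine in $y$. Some $\cB_v$ is nonzero, so $f$ is exceptional by Lemma~\ref{le:algebra}.

(3) It is shown first that $m=1$. By Lemma~\ref{le:algebra}, $\cB_v=\sum_j\mu_j(v)D^j\Theta$. When $\alpha y+\beta\neq0$, the linear forms $D^j\Theta(y,\cdot)$ have distinct orders and are therefore independent. So the $\mu_j$ are homogeneous polynomials of degree $m-1$. Symmetry of the second derivative of $\cE_m$ gives
\[
\sum_jd\mu_j(v)[\tilde u]\,D^j\Theta(y,u)=\sum_jd\mu_j(v)[u]\,D^j\Theta(y,\tilde u).
\]
Take $\tilde u=f(y)+\nu/\gamma$. By \eqref{eq:law}, $\Theta(y,\tilde u)=0$, so $d\mu_j(v)[\tilde u]=0$ for all $j$. As $y$ and its derivatives vary, $\tilde u$ and its first $n-1$ derivatives fill an open set. Thus every $\mu_j$ is constant, and $m=1$. Consequently,
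\[
\cE=N(D)y+\text{constant}-M(D)\Theta(y,u),
\]
where $N$ is the characteristic polynomial of $A$, $M\neq0$ and $\deg M\leq n-2$.

The pair $(C,A)$ is observable by Lemma~\ref{le:triangular}. So there is an $\omega\neq0$ with $C(sI-A)^{-1}\omega=M(s)/N(s)$, and the degree bound gives $C\omega=0$. Put
\[
\hat g_1=(\alpha h+\beta)A\omega-(\alpha+\gamma)h_2\omega.
\]
Apply to the plant a smooth input $u$ supported in $(0,T)$, and subtract the zero-input response from the output. The state equation and the equation $\cE=0$ give two expressions for this difference:
\[
\int_0^tCe^{A(t-\tau)}g_1(z(\tau))u(\tau)\,d\tau=\int_0^tCe^{A(t-\tau)}\omega\,\Theta(y,u)(\tau)\,d\tau.
\]
For $t\geq T$, integrate by parts on the right and use $\dot y=h_2+b_1u$. Observability of $(C,A)$ yields
\[
\int_0^Te^{-A\tau}\Big[(g_1-\hat g_1)(z(\tau))\,u(\tau)+(\alpha+\gamma)\,b_1(z(\tau))\,u(\tau)^2\,\omega\Big]d\tau=0.
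\]
Take $u(\tau)=\varphi(\tau/T)$, divide by $T$, and let $T\to0$. For every initial state $z$ and every test function $\varphi$ on $(0,1)$, it follows that
\[
(g_1-\hat g_1)(z)\int_0^1\varphi+(\alpha+\gamma)\,b_1(z)\,\omega\int_0^1\varphi^2=0.
\]
Comparing $\varphi$ with $-\varphi$ gives $g_1=\hat g_1$ and $b_1=0$. Finally, $0=b_1=Cg_1=(\alpha h+\beta)CA\omega$, so that $CA\omega=0$. This proves \eqref{eq:plant}. Since $\omega\neq0$ and $(C,A)$ is observable, $n\geq3$.
\end{proof}

For an accessible plant, a single generating series decides the matter.

\begin{corollary}\label{co:accessible}
In Theorem~\ref{th:main}, the hypothesis of positive measure can be replaced by the following one: $c_{z_0}\fb f\in S_\infty$ for one state $z_0\in h^{-1}(J)$ at which $\Sigma$ is accessible.
\end{corollary}

\begin{proof}
Feedback preserves the accessibility rank condition. So the states which the closed loop reaches from $z_0$ in a short time, with small piecewise constant inputs, contain an open set \cite{Krener}. Let $z$ be reached at time $t$ with the input $v$, and put $e=c_{z_0}\fb f$. The Chen-Fliess expansion of an iterated Lie derivative of $h$ gives
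\[
(c_z\fb f,\eta)=\sum_{\xi\in X^*}(e,\eta\xi)E_\xi[v](t).
\]
By \eqref{eq:Ebound} and the inequality $(i+j)!\leq2^{i+j}i!\,j!$, this is bounded in absolute value by $K(2M)^{|\eta|}|\eta|!\sum_j(2ML)^j$. Here $M>0$ can be taken arbitrarily small, with $K$ depending on $M$. Hence, $z\in\cZ(\Sigma,f)$.
\end{proof}

The next corollary covers, in particular, the nonaffine globally convergent static maps of one variable in \cite{VG}.

\begin{corollary}\label{co:entire}
Let $f$ be an entire law which is not affine. There is an observable SISO bilinear plant with $g_1\not\equiv0$, accessible at a state $z_0$, such that $c_{z_0}\fb f\in S_\infty$ if and only if
\[
f(y)=a+k(y-y_*)^p\ \text{ with $p\in\{2,3,\ldots\}$},\qquad\text{or}\qquad f(y)=a+ke^{\mu y}.
\]
For any such plant, the nonaffine entire laws $\tilde f$ with $c_{z_0}\fb\tilde f\in S_\infty$ are exactly the laws $a'+k'f$ with $k'\neq0$.
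\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{co:accessible}, Theorem~\ref{th:construct} and Example~\ref{ex:three}. For the second, it remains to check that \eqref{eq:plant} determines the type up to a factor. The functions $1,h,h_2$ are independent, and $\alpha+\gamma\neq0$. So the coefficient of $h_2$ in $g_1$ determines $\omega$ up to a factor, and then also $\alpha+\gamma$. Since $(C,A)$ is observable and $C\omega=0$, one has $A\omega\neq0$. The other two coefficients therefore determine $\alpha$ and $\beta$.
\end{proof}

Table~\ref{tab:summary} collects these results. The three examples after it show that the hypotheses of Theorem~\ref{th:main} on the law, the dimension and the set of initial states cannot be omitted.

\begin{table}[ht]
\caption{Observable SISO bilinear plants with $g_1\not\equiv0$ for which $\cZ(\Sigma,f)$ has positive measure. Laws are listed up to affine changes of variables.}
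\label{tab:summary}
\begin{tabular}{|l|l|}
\hline
Law $f$ & Plants\\ \hline\hline
$e^y$, or $y^p$ with $p\neq-1,0,1$ & exactly those satisfying \eqref{eq:plant}\\ \hline
$\log y$ or $1/y$ & at least those satisfying \eqref{eq:plant}\\ \hline
any other nonaffine entire law, e.g., $\sin y$ & none\\ \hline
any other nonaffine analytic law, e.g., $\tanh y$ & none with $n\geq2$\\ \hline
\end{tabular}
\end{table}

\begin{example}
Part (1) fails for affine laws. Under unity feedback, the observable plant
\[
\dot z_1=u-z_2,\qquad\dot z_2=z_1u,\qquad y=z_2
\]
becomes $\dot z_1=v$, $\dot y=z_1(v+y)$. Thus $y=e^Q\big(y(0)+\int_0^te^{-Q}z_1v\big)$, where $Q=\int_0^tz_1$. By the closure properties in \cite[Sections 2 and 7]{VG}, the closed-loop series lies in $S_\infty$ for every initial state. It is not rational at $z=0$, since the response to $v=1$ is $e^{t^2/2}-1$.
\end{example}

\begin{example}
The theorem fails for $n=1$ if $f$ is not entire. Take $\dot y=1+yu$ and the law $f(y)=\log y-1/y$ on $(0,\infty)$, which is not exceptional. In the closed loop, $w=\log y$ satisfies $\dot w=w+v$. By \cite[Section~7]{VG}, $y=e^w$ has a generating series in $S_\infty$ for every $y(0)>0$.
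\end{example}

\begin{example}\label{ex:null}
The set $\cZ(\Sigma,f)$ can be a nonempty null set. Consider the observable plant
\[
\dot z_1=u,\qquad\dot z_2=z_1u,\qquad\dot z_3=z_2u,\qquad y=z_1+6z_3,
\]
which is nowhere accessible. From $z=0$ its output is $y=z_1+z_1^3$. Let $f$ be the real inverse of $s\mapsto s+s^3$. This law is analytic on $\R$ but not entire, so it is not exceptional. Nevertheless, the closed loop satisfies $\dot z_1=z_1+v$, and $c_0\fb f$ is rational.
\end{example}

\section{Conclusions}

The nonaffine analytic laws which preserve global convergence were determined for observable SISO bilinear plants with a nonzero input vector field, with the law assumed entire in dimension one. Preservation on a set of initial states of positive measure, or at one accessible state, occurs only for powers, logarithms and exponentials. It then occurs at every initial state where the law is defined, and the closed-loop series is rational. Three states suffice for each of these laws. Apart from the logarithm and the reciprocal, three states are also necessary, and the plants are exactly those in \eqref{eq:plant}. It remains open whether the phenomenon in Example~\ref{ex:null} can occur for an input-dependent rational series and an entire law which is neither affine nor exceptional.

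\end{document}
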